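# Eventually Constant Martingales for Deep Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinhardt and Ghahramani (2012) showed that in a completely exchangeable hierarchical model with data in a Polish space, the latent parameters can be chosen so that each datum is generated from the limit of a bounded martingale along its path. Their proof rests on Lévy's zero-one law. We give a short proof that needs no almost sure convergence theorem and no topology on probability measures. Each node records the parameters of its ancestors, and each coordinate of the martingale stops changing at a fixed depth. Under the same assumptions, the construction also gives a real-valued martingale that converges uniformly over all paths.

## 1 Introduction

In an infinitely deep hierarchy, such as the nested Chinese restaurant process (nCRP) of Blei et al. (2010), a datum has an infinite path of parameters and no last parameter to be drawn from. Steinhardt and Ghahramani (2012) draw it from the limit of a martingale along the path. Their Theorem 2.3, a converse to Doob's theorem, says that every completely exchangeable model with Polish data can be written in this way.

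Their martingale lists the predictive probabilities of countably many sets. They select these sets by a topological argument in the space of probability measures, and they identify the limit by Lévy's zero-one law. We know of no other published proof. The selection step has a routine replacement by a countable $\pi$-system, which we also use. That shortcut leaves the main step untouched: the predictive probabilities must be shown to converge almost surely to the right limit. Lévy's law supplies this, and its usual proofs go through an upcrossing or maximal inequality.

We remove that step by choosing a different martingale. The distribution of a datum depends on the answers to only countably many yes-or-no questions, each about the parameter at one depth. Our martingale lists the current probability that each answer is yes. Once the path reaches the relevant depth, the answer is known and that coordinate stays fixed. The existence and the value of the limit are then immediate.

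The ingredients are classical. The reduction to countably many questions is Theorem D in §5 of Halmos (1950), and we include its one-line proof. Coding a sequence of sets by its indicators, or by a point of the Cantor set, goes back to Szpilrajn (1938). Conditional probabilities of cylinder sets are basic examples of Doob martingales, and of harmonic functions on trees (Cartier, 1972; see Picardello and Woess, 2018, Section 6, for chains that only move away from the root). Our contribution is to use them for this representation theorem.

## 2 The Converse to Doob's Theorem

Let $T$ be a countable rooted tree, and write $p(v)$ for the parent of $v$. Each node has a parameter $\psi_v$ in an arbitrary measurable space $\Psi$. A datum $X$ has an infinite path $v_n=v_n(X)$, $n\ge0$, starting at the root. Put
$$\omega=(\psi_{v_0},\psi_{v_1},\dots),\qquad \mathcal F=\sigma(v_n,\psi_{v_n}:n\ge 0).$$
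We need only two properties of a completely exchangeable model.

**(E1)** Given the parameters of its ancestors, a node $v$ at depth $n+1$ has $\psi_v\sim K_n(\psi_{p(v)})$. The probability kernel $K_n$ is shared by all nodes at that depth.

**(E2)** The path affects the datum only through the parameters on it. That is, for each Borel set $S$ there is a measurable function $\ell_S$ with $\mathbb P[X\in S\mid\mathcal F]=\ell_S(\omega)$ almost surely.

These ask no more than the original proof does. That proof uses (E1) with a single kernel, together with a Markov property that implies (E2), as we check in Lemma 3.1.

**Theorem 2.1.** *Suppose that a model satisfies (E1) and (E2) and that its data take values in a Polish space $\mathcal X$. Then one can find latent parameters $\theta_v\in\Theta$, a measurable map $f:\Theta\to[0,1]^{\mathbb N}$, and probability kernels $G$ and $H$ for which*

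1. $\theta_v\mid\theta_{p(v)}\sim G(\theta_{p(v)})$,
2. $\mathbb E[f(\theta_v)\mid\theta_{p(v)}]=f(\theta_{p(v)})$,
3. $X\mid\{v_n,\theta_{v_n}\}_{n=0}^\infty\sim H\big(\lim_{n\to\infty}f(\theta_{v_n})\big)$.

*Moreover, each coordinate of $f$ is constant along every path from some deterministic depth onward.*

We use two basic facts (Kallenberg, 2002, Lemma 1.17 and Theorem 6.3). Two finite measures are equal if they agree on a generating $\pi$-system that contains the whole space. A random element of a Polish space has a regular conditional distribution given any other random element. The second fact is already what gives the left side of (3) its meaning.

*Proof of Theorem 2.1.* We choose the questions, build the martingale that answers them, and then condition $X$ on the answers.

First, call a set of sequences $\{(a_0,a_1,\dots):a_k\in B\}$, with $B\subseteq\Psi$ measurable, a *question*. Every product-measurable set lies in the $\sigma$-algebra generated by countably many questions, because the sets with this property form a $\sigma$-algebra containing all questions. Let $\mathcal C$ consist of $\mathcal X$ and the finite intersections of members of a countable base of $\mathcal X$. Apply the observation to the countably many sets $\{\ell_S>q\}$ with $S\in\mathcal C$ and $q\in\mathbb Q$. We obtain questions $(k_j,B_j)_{j\ge1}$ such that $\ell_S(\omega)$ is measurable with respect to
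$$Z=\big(\mathbf 1[\omega_{k_j}\in B_j]\big)_{j\ge1}$$
for every $S\in\mathcal C$.

Next, let $\theta_v\in\Theta=\bigsqcup_{n\ge0}\Psi^{n+1}$ be the list of parameters from the root down to $v$. For $\theta=(a_0,\dots,a_n)$, let $G(\theta)$ be the law of $\theta$ with a draw from $K_n(a_n)$ appended. Then (E1) gives (1). Define
$$
f_j(\theta)=\begin{cases}\mathbf 1[a_{k_j}\in B_j] & : n\ge k_j\\[2pt] \int f_j\,dG(\theta) & : n<k_j,\end{cases}
$$
where the second line is applied in turn for $n=k_j-1,\dots,0$. We have $\int f_j\,dG(\theta)=f_j(\theta)$ for every $\theta$. For $n<k_j$ this is the definition, and for $n\ge k_j$ it holds because appending an entry does not change $a_{k_j}$. This gives (2). Along any path, $f_j$ is constant from depth $k_j$ onward. In particular, $\lim_n f(\theta_{v_n})=Z$.

Finally, let $H$ be a regular conditional distribution of $X$ given $Z$. Since $Z$ is $\mathcal F$-measurable, for $S\in\mathcal C$ we have, almost surely,
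$$H(Z)(S)=\mathbb E[\ell_S(\omega)\mid Z]=\ell_S(\omega)=\mathbb P[X\in S\mid\mathcal F].$$
So for each $E\in\mathcal F$, the finite measures $S\mapsto\mathbb E[\mathbf 1_E\,H(Z)(S)]$ and $S\mapsto\mathbb P[E,\,X\in S]$ agree on $\mathcal C$, and hence on all Borel sets. Thus $X\mid\mathcal F\sim H(Z)$. The variables $\{v_n,\theta_{v_n}\}_{n\ge0}$ generate $\mathcal F$, so this is (3). ∎

## 3 Properties of the Representation

This section compares our assumptions with the original ones, reduces the martingale to one dimension, and describes what the change of parameters preserves.

### The Markov Property

Property (E2) holds by definition whenever a model draws each datum from the parameters on its path. The original proof works instead with the following Markov property, where $\mathcal F_n=\sigma(v_i,\psi_{v_i}:i\le n)$.

**(M)** For each $n$ and each Borel $S$, there is a measurable $g_{n,S}$ with $\mathbb P[X\in S\mid\mathcal F_n]=g_{n,S}(\psi_{v_n})$ almost surely.

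**Lemma 3.1.** *Property (M) implies (E2).*

*Proof of Lemma 3.1.* The subspace $\bigcup_nL^2(\mathcal F_n)$ is dense in $L^2(\mathcal F)$. Indeed, a function orthogonal to it integrates to zero on every set of the generating $\pi$-system $\bigcup_n\mathcal F_n$, and so vanishes. The nearest point of $L^2(\mathcal F_n)$ to $Y=\mathbb P[X\in S\mid\mathcal F]$ is $g_{n,S}(\psi_{v_n})$. These points therefore come arbitrarily close to $Y$. They lie in the closed subspace $L^2(\sigma(\omega))$, so $Y$ does too. ∎

When paths are drawn independently of the parameters, as in the nCRP, even this approximation can be skipped. By (E1), $\omega$ has the same law on every path, so it is independent of the path. Let $A$ be an event determined by $v_0,\dots,v_n$, and $D$ an event determined by $\omega_0,\dots,\omega_n$. Then (M) gives
$$\mathbb P[A,\,D,\,X\in S]=\mathbb E[\mathbf 1_A\mathbf 1_D\,g_{n,S}(\omega_n)]=\mathbb P[A]\,\mathbb P[D,\,X\in S].$$
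By uniqueness on $\pi$-systems, $(X,\omega)$ is independent of the path, and (E2) follows.

### Reduction to One Dimension

Every coordinate of our limit is $0$ or $1$, so a single weighted sum retains all of them.

**Corollary 3.2.** *Under the assumptions of Theorem 2.1, conclusions (1)–(3) also hold, for a suitable $H$, with $f$ replaced by a function $\bar f:\Theta\to[0,1]$. Along every path, the value of $\bar f$ at depth $n$ is within $3^{-n}$ of its limit.*

*Proof of Corollary 3.2.* Insert copies of the trivial question $(0,\Psi)$ into the list so that $k_j\le j$ for all $j$. Put $c(x)=\sum_{j\ge1}2\cdot3^{-j}x_j$ and $\bar f=c\circ f$. Summing over coordinates gives (2). At depth $n$, the first $n$ coordinates of $f$ have reached their final values, so the distance to the limit is at most $\sum_{j>n}2\cdot3^{-j}=3^{-n}$.

On the path of $X$ the limit is $c(Z)$. It generates the same $\sigma$-algebra as $Z$, because $c$ maps $\{0,1\}^{\mathbb N}$ homeomorphically onto the Cantor set. Taking $H$ to be the conditional distribution of $X$ given $c(Z)$ gives (3). ∎

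### The Change of Parameters

The families $(\theta_v)$ and $(\psi_v)$ determine each other, both on the whole tree and on each initial segment of a path. No randomness is added, and the joint distribution of all data and paths is unchanged. The objects $f$, $G$ and $H$ depend only on the kernels $K_n$ and on the joint law of one datum, its path and its parameters. For exchangeable data, one choice therefore serves every datum.

We close with one difference between the two constructions. In that of Steinhardt and Ghahramani, $\theta_v$ is a function of $\psi_v$ alone, although their theorem does not require this. Ours also records the ancestors, which lets it cover models that satisfy (E2) but not (M).

For such models the ancestors cannot in general be dropped. Let $T$ be a single ray, let the $\psi_v$ be independent fair bits, and let $X$ be the bit at the root. With $\theta_v=\psi_v$, any limit of $f(\theta_{v_n})$ would be independent of $X$, whereas (3) would require it to determine $X$. When (M) holds and the predictive probabilities have a closed form, the original martingale may still be the more convenient one for inference.
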